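# Sensitivity analysis in linear optimization: Size-independent covers by invariant support set regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Even where the optimal partition of a linear optimization problem stays fixed, a solution with few positive variables may have to change its support many times. We ask how many support sets are needed to serve every parameter value. Suppose that the problem has $m$ equations, and that $p$ parameters, entering the right hand side and the objective function, range over a simplex in the closure of one invariancy region. We prove that the simplex is covered by invariant support set regions whose supports have at most $(1+\eta)m$ elements, and whose number is bounded in terms of $p$ and $\eta>0$ alone. For fixed $p$ and right hand side perturbation, it follows that a number of optimal bases subexponential in $m$ covers the whole simplex.

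The method also gives higher-dimensional analogues of diameter bounds for polytopes. For fixed $q$, every mod 2 cycle of $(q-1)$-faces in a $d$-polytope with $n$ facets bounds a chain of $q$-faces whose size, relative to that of the cycle, is subexponential in $n-d$. These are existence results; no polynomial time algorithm is claimed.

**Keywords:** Parametric Optimization, Sensitivity Analysis, Support Set Invariancy, Optimal Partition, Diameter of Polytopes.

## 1 Introduction

Let a parameter vector $\epsilon\in\mathbb R^p$ enter a primal and dual pair of Linear Optimization (LO) problems

$$LP(\epsilon)\qquad \min\{c(\epsilon)^Tx:\ Ax=b(\epsilon),\ x\ge0\},$$

$$LD(\epsilon)\qquad \max\{b(\epsilon)^Ty:\ A^Ty+s=c(\epsilon),\ s\ge0\}.$$

Here $A\in\mathbb R^{m\times n}$, $b(\epsilon)=b+\triangle b\,\epsilon$ and $c(\epsilon)=c+\triangle c\,\epsilon$, where the matrices $\triangle b$ and $\triangle c$ have $p$ columns. The *support* of a vector $x\geq 0$ is $\sigma(x)=\{i:x_i>0\}$. When both problems are feasible, the *optimal partition* $(\mathcal B,\mathcal N)$ consists of the set $\mathcal B$ of indices that occur in the support of some primal optimal solution, and its complement $\mathcal N$. The parameter values that share one optimal partition form an *invariancy region*.

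Koltai and Terlaky [10] distinguish three types of sensitivity analysis.

- **Type I (Basis Invariancy)** determines where a given basis is optimal. At most $m$ variables are then positive. Under degeneracy the answer depends on the basis, and may be a small part of the invariancy region [8].

- **Type II (Support Set Invariancy)** determines, for an index set $P$, the *Invariant Support Set* (ISS) region
$$\Upsilon(P)=\{\epsilon:\ LP(\epsilon)\text{ has an optimal solution }x\text{ with }\sigma(x)=P\}.$$
Ghaffari Hadigheh and Terlaky [5] showed how to compute it for one parameter, and Hladík [7] described it for several. In the interpretation of [5], $P$ lists the production lines that are running.

- **Type III (Optimal Partition Invariancy)** determines the invariancy region. This answer is canonical, but $\mathcal B$ may have far more than $m$ elements.

These studies concern the region of one given support. A manager who must be prepared for every $\epsilon$ in a set $\Theta$ may need several supports, and wants both their sizes and their number to be small.

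Let $\Theta$ be a simplex in the closure of an invariancy region. Two extreme choices are available. One can interpolate basic solutions taken at the vertices of $\Theta$, which uses up to $(p+1)m$ variables. Or one can use only bases, but then their number cannot be bounded in terms of $p$, even if the optimal value is constant [13, Lemma 10].

For $p=1$ and $\triangle c=0$, a path of edges in the polyhedron of pairs $(x,\epsilon)$ yields a cover by bases. The theorem of Kalai and Kleitman [9] therefore shows that $m^{O(\log m)}$ bases suffice. For $p\ge2$ we know of no earlier general bound better than counting the bases among $(p+1)m$ columns, which is exponential in $m$.

We show that any fixed fraction of spare variables removes the dependence on the size of the problem. Let $0<\eta\le1/2$.

1. The simplex $\Theta$ is covered by at most $\exp\big(O_p(\eta^{-(p+1)^2-1}\ln(1/\eta))\big)$ ISS regions with supports of size at most $(1+\eta)m$ (Theorem 2.5). Every parameter value is covered, and the solutions are exactly optimal. The bound does not depend on $m$, $n$ or the data, and nondegeneracy is not assumed.

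2. If $\triangle c=0$ and $A$ has full row rank, then $\exp\big(O_p(m^{1-1/((p+1)^2+2)}\ln 2m)\big)$ optimal bases cover $\Theta$ (Corollary 2.6).

Behind these statements is a question about polytopes. The diameter problem asks how many edges are needed to join two vertices; see [9, 11], and [12] for a recent refinement of the upper bound. OpenAI [14] has recently announced that no polynomial bound exists, as reported in [3]. With several parameters, paths are replaced by chains that fill cycles. Such higher-dimensional diameter problems have been raised informally, to our recollection by Kalai. We prove the following for every $d$-polytope with $n$ facets and every fixed $q$, with coefficients mod 2.

3. Consider the simplices spanned by vertices that share a face of dimension at most $q+\eta(n-d)$. Every $(q-1)$-cycle of such simplices bounds a chain of such simplices. The size of the chain is at most that of the cycle times a constant depending only on $q$ and $\eta$ (Theorem 2.8).

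4. Every cycle $z$ of $(q-1)$-faces bounds a chain of at most $\exp(O_q((n-d)^{1-\beta}))\,|z|$ faces of dimension $q$, where $\beta>0$ depends only on $q$ (Corollary 2.9).

For $q\ge2$ and $n-d$ proportional to $d$, we know of no earlier subexponential bound in statement 4.

Recursing into a face shared by many vertices is the idea behind the diameter bounds of [9, 11]. The use of nerves and carriers is standard [2], and filling cycles by cones is a familiar way to prove isoperimetric inequalities [6]. Our main new ingredient is Lemma 2.3. It combines a greedy choice of boundedly many solutions with the Lovász Local Lemma, and it works in every dimension.

Section 2 contains this lemma and the proofs of the four statements. Section 3 gives examples that provide a lower bound and show why the hypotheses are needed. Section 4 lists the questions that remain.

## 2 Type II Sensitivity Analysis with Several Parameters

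We call $\Theta\subseteq\mathbb R^p$ *stable with index set* $B$ if, for every $\epsilon\in\Theta$, the problem $LP(\epsilon)$ has a feasible solution with $\sigma(x)\subseteq B$ and $LD(\epsilon)$ has a feasible solution with $s_B=0$. By complementarity, every feasible solution of $LP(\epsilon)$ with support in $B$ is then optimal.

**Lemma 2.1** *Let $\Theta$ be a polytope.*

1. *If $\Theta$ lies in the closure of an invariancy region, then it is stable.*
2. *Suppose that $\triangle c=0$, that $\operatorname{rank}A=m$, and that the optimal value is finite and affine on $\Theta$. Then $\Theta$ is stable with an index set $B$ such that $\operatorname{rank}A_B=m$ and every basis contained in $B$ is dual feasible.*

**Proof:** For the first claim take $B=\mathcal B$. The set of $\epsilon$ for which the two required solutions exist is a projection of a polyhedron, so it is closed. It contains the invariancy region, and hence its closure.

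For the second claim, take a dual optimal vertex $(y,s)$ at a relative interior point of $\Theta$, and put $B=\{i:s_i=0\}$. Then $\operatorname{rank}A_B=m$, and every basis in $B$ has the dual solution $(y,s)$. The optimal value minus $b(\epsilon)^Ty$ is affine and nonnegative on $\Theta$. It vanishes at a relative interior point, so it vanishes on all of $\Theta$. Thus $(y,s)$ is optimal throughout $\Theta$, and all primal optimal solutions have their supports in $B$. $\square$

The *excess* of an index set $P$ is $\nu(P)=|P|-\operatorname{rank}A_P$. We have $|P|\le m+\nu(P)$, and

$$0\le\nu(P)-\nu(P')\le|P\setminus P'|\qquad\text{for }P'\subseteq P.\tag{1}$$

The next fact is standard in parametric optimization.

**Lemma 2.2** *For every index set $W$ there is a continuous map $g:\operatorname{cone}(A_W)\to\mathbb R^n_+$ such that $Ag(a)=a$, $\sigma(g(a))\subseteq W$ and $|\sigma(g(a))|\le\operatorname{rank}A_W$ for all $a$.*

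**Proof:** If $A_W=0$, take $g=0$. Otherwise delete dependent rows of $A_W$. Choose a positive cost vector for which every basis of $A_W$ has nonzero reduced costs on all its nonbasic columns. This excludes only finitely many hyperplanes.

For each $a\in\operatorname{cone}(A_W)$, the problem with right hand side $a$ then has a unique optimal solution $g(a)$, and this solution is basic. The cones of the dual feasible bases are closed, are finite in number, and cover $\operatorname{cone}(A_W)$. On each of them $g$ is linear, so $g$ is continuous. $\square$

### 2.1 A Discretization Lemma

We use two known tools.

The first is the symmetric Lovász Local Lemma [1]. Suppose that each of finitely many events has probability at most $1/(3D)$ and is mutually independent of all but at most $D-1$ of the others. Then with positive probability none of the events occurs.

The second is the edgewise subdivision [4]. Let $X$ be a simplicial complex of dimension at most $p$ with at most $M$ nonempty faces, and order its vertices. Identify each $j$-face with $\{1\ge t_1\ge\dots\ge t_j\ge0\}$, and cut it by the Freudenthal triangulation of a fine grid. These triangulations agree on common faces. Inside one $j$-face, a vertex belongs to at most $(j+1)!$ simplices of dimension $j$. Hence $X$ has arbitrarily fine subdivisions in which every simplex shares a vertex with at most

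$$D=(p+1)\,2^p\,(p+1)!\,M\tag{2}$$

simplices, itself included.

In the applications, the set $Z(t)$ below consists of the variables that vanish in a solution depending continuously on $t$.

**Lemma 2.3** *Let $X$ be as above. Let $W$ be a finite set, and let $h>0$ and $\Lambda\ge1$ satisfy $|W|\le\Lambda h$. Suppose that every point $t$ of $X$ is assigned a set $Z(t)\subseteq W$ such that*

- *(a) $|Z(t)|\ge h$ for all $t$;*
- *(b) every point $w$ has a neighborhood in which $Z(t)\subseteq Z(w)$.*

*Put $K=3DM(2\Lambda)^{p+1}$, with $D$ as in (2). Then there are a set $R$ of at most $K$ points of $X$, a subdivision $\mathcal T$ of $X$, and a map $\ell$ from the vertices of $\mathcal T$ to $R$, such that*

1. *$\ell(v)$ lies in the smallest face of $X$ that contains $v$;*
2. *for every simplex of $\mathcal T$, with vertices $v_0,\dots,v_j$,*
$$|Z(\ell(v_0))\cap\dots\cap Z(\ell(v_j))|\ge\frac h{2K^{p+1}}.$$

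**Proof:** We first choose $R$. Put $\delta=(h/2)^{p+1}/(3D)$. For each closed face $\Gamma$ of $X$ we build a set $R_\Gamma\subseteq\Gamma$, starting from the empty set. Say that a tuple in $W^{p+1}$ is *$\Gamma$-covered* if it belongs to $Z(r)^{p+1}$ for some $r\in R_\Gamma$. As long as there is a point $w\in\Gamma$ such that more than $\delta$ tuples of $Z(w)^{p+1}$ are not $\Gamma$-covered, add $w$ to $R_\Gamma$.

Each addition covers more than $\delta$ new tuples. The process therefore stops with
$$|R_\Gamma|\le|W|^{p+1}/\delta\le3D(2\Lambda)^{p+1},$$
and at that point

$$\text{for every }w\in\Gamma,\text{ at most }\delta\text{ tuples of }Z(w)^{p+1}\text{ are not }\Gamma\text{-covered.}\tag{3}$$

Let $R$ be the union of the sets $R_\Gamma$. Then $|R|\le K$.

Next we discard some indices. Call $i\in W$ *rare* if it belongs to an intersection $Z(r_0)\cap\dots\cap Z(r_p)$ that has fewer than $h/(2K^{p+1})$ elements, where $r_0,\dots,r_p\in R$ need not be distinct. There are at most $K^{p+1}$ such intersections, so at most $h/2$ indices are rare. Let $Z'(t)$ consist of the indices of $Z(t)$ that are not rare. Then $|Z'(t)|\ge h/2$.

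Now take an edgewise subdivision $\mathcal S$ of $X$. For a simplex $\tau$ of $\mathcal S$, let $\Gamma(\tau)$ be the smallest face of $X$ containing it. Apply the Lebesgue number lemma, on each face of $X$, to the neighborhoods in (b). It shows that if $\mathcal S$ is fine enough, then every $\tau$ has a point $w_\tau\in\Gamma(\tau)$ with

$$Z(v)\subseteq Z(w_\tau)\quad\text{for all vertices }v\text{ of }\tau.\tag{4}$$

Independently for each vertex $v$ of $\mathcal S$, choose an index $i_v$ uniformly from $Z'(v)$. Call $\tau$ *bad* if there is no $r\in R_{\Gamma(\tau)}$ such that $Z(r)$ contains $i_v$ for all vertices $v$ of $\tau$.

To estimate the probability that $\tau$ is bad, list its indices $i_v$. If there are fewer than $p+1$ of them, fill up the list with further independent samples from $Z'(v)$, for one vertex $v$ of $\tau$. The resulting tuple is uniform on a set of at least $(h/2)^{p+1}$ tuples. By (4), that set lies in $Z(w_\tau)^{p+1}$. If $\tau$ is bad, then the tuple is not $\Gamma(\tau)$-covered. By (3), this has probability at most $\delta/(h/2)^{p+1}=1/(3D)$.

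Whether $\tau$ is bad depends only on the choices made at its vertices. By (2) and the Local Lemma, there is a choice of all the $i_v$ for which no simplex is bad. Fix this choice. For each $\tau$, pick $r_\tau\in R_{\Gamma(\tau)}$ such that $i_v\in Z(r_\tau)$ for all vertices $v$ of $\tau$.

Finally, let $\mathcal T$ be the barycentric subdivision of $\mathcal S$, and let $\ell$ send the barycenter of $\tau$ to $r_\tau$. The first claim holds by construction. A simplex of $\mathcal T$ corresponds to a chain $\tau_0\subset\dots\subset\tau_j$ with $j\le p$. If $v$ is a vertex of $\tau_0$, then $i_v$ belongs to $Z(r_{\tau_0})\cap\dots\cap Z(r_{\tau_j})$. Since $i_v$ is not rare, the second claim follows. $\square$

**Remark 2.1** *The subdivision $\mathcal T$ may be arbitrarily large. Only the number of its labels is bounded. That bound depends neither on $|W|$ nor on how often $Z(t)$ changes.*

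### 2.2 Covering by Invariant Support Set Regions

Let $\Theta$ be stable with index set $B$. A *cell* is a list of $p+1$ pairs $(\epsilon^j,x^j)$, $0\le j\le p$, where $\epsilon^j\in\Theta$ and $x^j$ is feasible for $LP(\epsilon^j)$ with $\sigma(x^j)\subseteq B$. Repetitions are allowed. The *body* of the cell is $\operatorname{conv}\{\epsilon^0,\dots,\epsilon^p\}$, and its *support* is $\sigma(x^0)\cup\dots\cup\sigma(x^p)$.

Fix $0<\eta\le1/2$. Let $K$ be the constant of Lemma 2.3 for $M=2^{p+1}$ and $\Lambda=(p+1)/\eta$, so that $K=O_p(\eta^{-(p+1)})$. The following proposition splits a cell of large excess into boundedly many cells with smaller supports.

**Proposition 2.4** *Let $\Theta$ be convex and stable. Let a cell have support $W$ with $|W|\le(p+1)m$ and $\nu(W)>\eta m$. Then its body is covered by the bodies of at most $K^{p+1}$ cells, whose supports $W'$ satisfy*
$$W'\subseteq W,\qquad|W\setminus W'|\ge\frac{\eta m}{2K^{p+1}}.$$

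**Proof:** Let $X$ be the standard $p$-simplex, and put $\epsilon(t)=\sum_jt_j\epsilon^j$ for $t\in X$. Then $b(\epsilon(t))=\sum_jt_jAx^j$ belongs to $\operatorname{cone}(A_W)$. With $g$ from Lemma 2.2, define
$$x(t)=g(b(\epsilon(t))),\qquad Z(t)=W\setminus\sigma(x(t)).$$

We have $|Z(t)|\ge\nu(W)>\eta m$. Since $x(t)$ is continuous, a coordinate that is positive at a point stays positive nearby, which gives condition (b). Thus Lemma 2.3 applies with $h=\eta m$.

Extend $\ell$ affinely over each simplex of $\mathcal T$. This gives a continuous map $X\to X$ that sends every face into itself. Such a map is onto, by a standard consequence of Sperner's lemma. Hence $X$ is covered by the sets $\operatorname{conv}\{r_0,\dots,r_p\}$, where $(r_0,\dots,r_p)$ runs through the label lists of the $p$-simplices of $\mathcal T$. There are at most $K^{p+1}$ different lists.

Each list defines a cell with the pairs $(\epsilon(r_j),x(r_j))$, and the bodies of these cells cover the original body. The support of such a cell is $W\setminus\bigcap_jZ(r_j)$. The second claim of Lemma 2.3 completes the proof. $\square$

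We can now prove the main theorem. By Lemma 2.1, it applies to every simplex in the closure of an invariancy region.

**Theorem 2.5** *For every $p\ge1$ there is a constant $C_p$ with the following property. Let $\Theta\subset\mathbb R^p$ be a simplex that is stable with index set $B$, and let $0<\eta\le1/2$. Then there are index sets $P_1,\dots,P_F\subseteq B$ such that*

$$\Theta\subseteq\Upsilon(P_1)\cup\dots\cup\Upsilon(P_F),\qquad\nu(P_l)\le\eta m\quad(1\le l\le F),$$

*and*

$$F\le\exp\big(C_p\,\eta^{-(p+1)^2-1}\ln(1/\eta)\big).$$

*In particular, $|P_l|\le(1+\eta)m$ for every $l$.*

**Proof:** At each vertex of $\Theta$ choose a feasible solution whose support lies in $B$ and has at most $m$ elements. This gives a cell with body $\Theta$ and with support of size at most $(p+1)m$.

In one round, we apply Proposition 2.4 to every current cell whose support has excess greater than $\eta m$, and keep the other cells. We perform
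$$T=\lceil2(p+1)K^{p+1}/\eta\rceil$$
rounds. Suppose that a final cell has excess greater than $\eta m$. Then it descends from a split in every round, so its support has lost at least $T\eta m/(2K^{p+1})\ge(p+1)m$ indices. The support is then empty, which is a contradiction. We thus obtain at most $K^{(p+1)T}$ cells, all of excess at most $\eta m$, whose bodies cover $\Theta$.

A point in the body of one of these cells can be written as $\epsilon=\sum_{j\in J}t_j\epsilon^j$, with positive coefficients that sum to one. The vector $x=\sum_{j\in J}t_jx^j$ is feasible for $LP(\epsilon)$. Its support is exactly $P=\bigcup_{j\in J}\sigma(x^j)\subseteq B$, so $x$ is optimal and $\epsilon\in\Upsilon(P)$. By (1), $\nu(P)\le\eta m$.

Each cell gives fewer than $2^{p+1}$ sets $P$. Hence $F\le2^{p+1}K^{(p+1)T}$, and the stated bound follows from $K=O_p(\eta^{-(p+1)})$. $\square$

**Remark 2.2** *A polytope in $\mathbb R^p$ with $V$ vertices is a union of at most $V^{p+1}$ simplices spanned by its vertices. Thus the theorem holds for stable polytopes, with an additional factor $V^{p+1}$.*

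By letting $\eta$ decrease with $m$, we obtain a result on Type I analysis that needs no spare variables.

**Corollary 2.6** *Let $\triangle c=0$ and $\operatorname{rank}A=m$, and let the optimal value be finite and affine on a simplex $\Theta\subset\mathbb R^p$. Then there is a family of at most*
$$\exp\big(O_p(m^{1-1/((p+1)^2+2)}\ln2m)\big)$$
*bases that contains an optimal basis of $LP(\epsilon)$ for every $\epsilon\in\Theta$.*

**Proof:** Take $B$ from the second part of Lemma 2.1, and apply Theorem 2.5. A set $P_l$ has at most $2m$ elements, and each of its maximal linearly independent subsets omits $\nu(P_l)\le\eta m$ of them. So there are at most $(2m)^{\eta m}$ such subsets. Extend each of them to a basis contained in $B$. These bases are dual feasible.

If $\epsilon\in\Upsilon(P_l)$, then $b(\epsilon)\in\operatorname{cone}(A_{P_l})$. By Carathéodory's theorem, one of the bases obtained from $P_l$ is primal feasible at $\epsilon$, and hence optimal. The total number of bases is at most $F(2m)^{\eta m}$. The choice $\eta=\min\{1/2,\ m^{-1/((p+1)^2+2)}\}$ gives the bound. $\square$

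### 2.3 Filling Cycles in Polytopes

Let $Q$ be a $d$-polytope with $n$ facets, where $d\ge1$. Using its slack variables, we write $Q=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}$, where $A$ has $m=n-d$ rows.

In this subsection a *$j$-simplex* is any set of $j+1$ vertices of $Q$. For a simplex $H$, let $\sigma(H)$ be the union of the supports of its vertices, and let $Q(H)$ be the smallest face of $Q$ containing it. Then
$$Q(H)=\{x\in Q:\sigma(x)\subseteq\sigma(H)\},\qquad\dim Q(H)=\nu(\sigma(H)).$$
We abbreviate this dimension to $\nu(H)$. Let $\mathcal K_k$ be the simplicial complex of all $H$ with $\nu(H)\le k$.

Chains have coefficients mod 2, and $|z|$ is the number of terms of a chain $z$. We use reduced homology, so a $0$-cycle is a sum of an even number of vertices.

For a vertex $u$, the *cone* $u*z$ is obtained by adding $u$ to each simplex of $z$ and dropping the simplices that already contain $u$. If $z$ is a cycle, then $\partial(u*z)=z$.

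Cones also give chain homotopies. Let $f$ be a chain map that sends vertices to vertices. Choose a vertex $u_H$ in each simplex $H$, and define recursively

$$E(\emptyset)=0,\qquad E(H)=u_H*\big(H+f(H)+E(\partial H)\big).\tag{5}$$

By induction, the chain in parentheses is a cycle, and $\partial E(H)+E(\partial H)=H+f(H)$. Hence $\partial E(z)=z+f(z)$ for every cycle $z$. Moreover, $E(H)$ uses only vertices of $H$ and of the chains $f(H')$ with $H'\subseteq H$.

The next lemma is the counterpart of Proposition 2.4.

**Lemma 2.7** *For every $j\ge1$ there is a constant $a_j$ with the following property. Let $G$ be a simplex and $W=\sigma(G)$. Let $h>0$ and $\Lambda,L\ge1$ be such that $\nu(W)\ge j+h$ and $|W|\le\Lambda h$. Let $z$ be a $(j-1)$-cycle with $|z|\le L$ whose simplices $H$ satisfy*
$$\sigma(H)\subseteq W,\qquad|W\setminus\sigma(H)|\ge h.$$
*Put $L'=(2L\Lambda)^{a_j}$. Then $z$ bounds a chain of at most $L'$ simplices $H$, each satisfying*
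$$\sigma(H)\subseteq W,\qquad|W\setminus\sigma(H)|\ge h/L'.$$

**Proof:** We may assume that $z\ne0$. Let $X_0$ be the abstract complex generated by the simplices of $z$, and let $X$ be the cone over $X_0$ with a new apex. Then $X$ has dimension $j$ and at most $M=2^{j+1}L$ nonempty faces. Let $\gamma_0$ be the cone over $z$ in $X$, so that $\partial\gamma_0=z$.

We construct a continuous map $g$ from $X$ to the $j$-skeleton of $Q(G)$ that sends each face $H$ of $X_0$ into $Q(H)$. Send the vertices of $X_0$ to themselves and the apex to a vertex of $G$. Then extend over the faces of $X$ in order of increasing dimension. Each extension exists because the $j$-skeleton of any polytope is $(j-1)$-connected.

Put $Z(t)=W\setminus\sigma(g(t))$. The point $g(t)$ lies in a face of dimension at most $j$, so $\nu(\sigma(g(t)))\le j$. By (1), $|Z(t)|\ge\nu(W)-j\ge h$. Condition (b) follows from the continuity of $g$. Lemma 2.3, with $p=j$, now gives $K$, $R$, $\mathcal T$ and $\ell$.

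For each $r\in R$, choose a vertex $u(r)$ of $Q$ with $\sigma(u(r))\subseteq\sigma(g(r))$. Let $f$ be the chain map that first subdivides a chain of $X$ into simplices of $\mathcal T$, and then applies the vertex map $v\mapsto u(\ell(v))$. By the second claim of Lemma 2.3, every simplex of $f(\gamma_0)$ has a support that lies in $W$ and omits at least $h/(2K^{j+1})$ indices of $W$.

Let $H$ be a face of $X_0$. By the first claim of Lemma 2.3, the vertices of $f(H)$ are of the form $u(r)$ with $r$ in the geometric simplex $H$. Their supports therefore lie in $\sigma(H)$. Define $E$ on $X_0$ by (5). For each simplex $H$ of $z$, all simplices of $E(H)$ have their supports in $\sigma(H)$, so they omit at least $h$ indices of $W$.

The chain $\gamma=f(\gamma_0)+E(z)$ has boundary $f(z)+z+f(z)=z$. It uses at most $K+jL$ different vertices, so $|\gamma|\le(K+jL)^{j+1}$. Since $K=O_j(L^2\Lambda^{j+1})$, a suitable $a_j$ gives both claims. $\square$

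**Theorem 2.8** *For every $q\ge1$ there is a constant $C$ with the following property. Let $Q$ be a $d$-polytope with $n$ facets, let $0<\eta\le1/2$, and let $k\ge q+\eta(n-d)$. Then every mod 2 $(q-1)$-cycle $z$ of $\mathcal K_k$ bounds a chain $\gamma$ of $\mathcal K_k$ with*
$$|\gamma|\le\exp(\eta^{-C})\,|z|.$$

**Proof:** Put $k_j=j+j\eta m/q$ for $0\le j\le q$, so that $k_q\le k$. We first construct a chain map $\rho$ on all simplices of dimension at most $q$. It will fix the vertices. For suitable numbers $1=L_0\le\dots\le L_q\le\eta^{-O_q(1)}$, it will have the following property. If $G$ is a $j$-simplex, then $|\rho(G)|\le L_j$, and every simplex $H$ of $\rho(G)$ satisfies $\sigma(H)\subseteq\sigma(G)$ and

$$\nu(H)\le k_j\qquad\text{or}\qquad|\sigma(G)\setminus\sigma(H)|\ge m/L_j.\tag{6}$$

This holds for $j=0$, since vertices have excess zero. Suppose that $\rho$ is defined below dimension $j$. Let $G$ be a $j$-simplex and $W=\sigma(G)$. The cycle $\rho(\partial G)$ has at most $(j+1)L_{j-1}$ simplices, all with supports in $W$.

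If $\nu(G)\le k_j$, let $\rho(G)$ be the cone over $\rho(\partial G)$ from a vertex of $G$. By (1), the first alternative of (6) holds.

If $\nu(G)>k_j$, put $h=m\min\{\eta/q,\ 1/L_{j-1}\}$. Then $\nu(W)\ge j+h$. Let $H$ be a simplex of $\rho(G')$, where $G'$ is a facet of $G$. If $\nu(H)\le k_{j-1}$, then (1) gives
$$|W\setminus\sigma(H)|\ge k_j-k_{j-1}\ge h.$$
Otherwise (6), applied to $G'$, gives $|W\setminus\sigma(H)|\ge m/L_{j-1}\ge h$. Also $|W|\le(q+1)m$, because a vertex has at most $m$ positive coordinates.

So Lemma 2.7 applies to $\rho(\partial G)$, with $L=(j+1)L_{j-1}$ and $\Lambda=(q+1)m/h$. Let $\rho(G)$ be the chain that it provides. Both cases are accommodated by
$$L_j=\max\{(j+1)L_{j-1},\ L'm/h\}.$$
This number depends only on $j$, $q$ and $\eta$, and by induction it is at most $\eta^{-O_q(1)}$. This completes the construction of $\rho$.

Now let $T=\lfloor(q+1)L_q\rfloor+1$ and $f=\rho^T$. For a $q$-simplex $G$, each simplex of $f(G)$ is the last term of a sequence $G=H_0,H_1,\dots,H_T$ in which $H_{i+1}$ occurs in $\rho(H_i)$. The supports decrease along the sequence, so the excess does not increase. If $\nu(H_T)>k_q$, then by (6) every step removes at least $m/L_q$ indices. This is impossible, since $Tm/L_q>(q+1)m\ge|\sigma(G)|$. Hence $f(G)$ is a chain of $\mathcal K_k$.

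For every simplex $H$ of dimension at most $q$, the chain $f(H)$ has at most $L_q^T$ terms, all with supports in $\sigma(H)$. Define $E$ by (5) on simplices of dimension at most $q-1$. Then $E(H)$ has $O_q(L_q^T)$ terms, all with supports in $\sigma(H)$. In particular, $E(z)$ is a chain of $\mathcal K_k$.

For any vertex $u$, the chain
$$\gamma=E(z)+f(u*z)$$
therefore lies in $\mathcal K_k$. Its boundary is $z+f(z)+f(z)=z$. Its size is $O_q(L_q^T)|z|$, which is at most $\exp(\eta^{-C})|z|$ for a suitable $C$. $\square$

The last result concerns the faces of $Q$ themselves. A *cellular $j$-chain* is a mod 2 sum of $j$-faces of $Q$, and the boundary of a face is the sum of its facets.

**Corollary 2.9** *For every $q\ge1$ there are constants $C',\beta>0$ such that, in every $d$-polytope with $n$ facets, each cellular $(q-1)$-cycle $z$ bounds a cellular $q$-chain with at most*
$$\exp\big(C'(n-d)^{1-\beta}\big)\,|z|$$
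*faces.*

**Proof:** A $j$-face $\Phi$ of $Q$ has a support of size at most $m+j$, so it has at most $m+j$ facets. We define two chain maps, both of which fix the vertices.

The map $\mu$ sends a face $\Phi$ to the cone over $\mu(\partial\Phi)$ from a vertex of $\Phi$. For $\dim\Phi\le q$, the chain $\mu(\Phi)$ has at most $(m+q)^q$ simplices, all spanned by vertices of $\Phi$.

The map $\lambda$ sends a simplex $H$ to a cellular chain of $Q(H)$ with boundary $\lambda(\partial H)$. Such a chain exists because $Q(H)$ is contractible.

We have $\lambda\mu(\Phi)=\Phi$ for every face $\Phi$. Indeed, by induction, $\lambda\mu(\Phi)$ is a top-dimensional cellular chain of $\Phi$ with boundary $\partial\Phi$, and $\Phi$ is the only such chain.

Put $k=q+\eta m$. Then $\mu(z)$ is a cycle of $\mathcal K_k$, and Theorem 2.8 gives a chain $\gamma$ of $\mathcal K_k$ with $\partial\gamma=\mu(z)$. Hence $\partial\lambda(\gamma)=z$.

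For each simplex $H$ of $\gamma$, the polytope $Q(H)$ has dimension at most $k$ and at most $m+k$ facets. It therefore has at most $(m+k)^k$ faces of dimension $q$. It follows that
$$|\lambda(\gamma)|\le(m+k)^k\exp(\eta^{-C})(m+q)^q\,|z|.$$

Choose $\eta=\min\{1/2,\ m^{-1/(C+1)}\}$. The logarithm of the factor in front of $|z|$ is then $O_q(m^{C/(C+1)}\ln2m)$, so we may take $\beta=1/(C+2)$. $\square$

**Remark 2.3** *For $q=1$, $\eta=1/(2m)$ and $k=3/2$, the edges of $\mathcal K_k$ are the edges of $Q$, and Theorem 2.8 becomes a bound on the diameter. In this special case the bound of [9] is much better. The result announced in [14] implies that the constant in Theorem 2.8 cannot be polynomial in $1/\eta$. None of our proofs uses that result.*

## 3 Illustrative Examples

The first example shows that the bound of Theorem 2.5 must depend on both $\eta$ and $p$.

**Example 1:** For a positive integer $M$, take the zero objective function and the constraints

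$$x^+_{lj}-x^-_{lj}=\epsilon_l-j,\qquad x^+_{lj},\ x^-_{lj}\ge0\qquad(1\le l\le p,\ 1\le j\le M).$$

Here $m=pM$. For every $\epsilon$ there is an optimal solution with all variables positive, so $\mathbb R^p$ is a single invariancy region. Let $\Theta$ be a simplex containing the $(M+1)^p$ test points in $\{\tfrac12,\tfrac32,\dots,M+\tfrac12\}^p$.

Suppose that $|P|\le(1+\eta)m$ and that $\Upsilon(P)$ contains a test point. Then $P$ contains at least one variable from each pair. Let $k_l$ be the number of indices $j$ for which it contains both $x^+_{lj}$ and $x^-_{lj}$. Then $\sum_lk_l\le\eta pM$.

If two test points in $\Upsilon(P)$ have their $l$-th coordinates on opposite sides of $j$, then both variables of that pair belong to $P$. So at most $k_l+1$ values of the $l$-th coordinate occur. Consequently, $\Upsilon(P)$ contains at most
$$\prod_l(k_l+1)\le(\eta M+1)^p$$
test points. Every cover therefore needs at least
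$$\left(\frac{M+1}{\eta M+1}\right)^p$$
supports. This quantity tends to $\eta^{-p}$ as $M$ grows. For $\eta=0$ it equals $(m/p+1)^p$, so no size-independent bound holds without spare variables.

The second example shows that neither hypothesis on $\Theta$ can be dropped.

**Example 2:** Take the zero objective function and the constraints

$$\sum_{j=1}^Vx_j=1,\qquad\sum_{j=1}^Vjx_j=\epsilon_1,\qquad\sum_{j=1}^Vj^2x_j=\epsilon_2,\qquad x\ge0.$$

The polygon $\Theta=\operatorname{conv}\{(j,j^2):1\le j\le V\}$ is stable. At its $j$-th vertex, the only feasible solution is the $j$-th unit vector. So $V$ different supports are needed, although $m=3$. Thus the number of vertices of $\Theta$ must enter the bound, as it does in Remark 2.2.

Now delete the third equation and minimize $\sum_jj^2x_j$. The interval $1\le\epsilon_1\le V$ is a simplex. At $\epsilon_1=j$, the only optimal solution is again the $j$-th unit vector. So $V$ supports are needed, although $m=2$ and $p=1$. Thus Theorem 2.5 does not extend to arbitrary simplices that cross several invariancy regions.

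## 4 Conclusions

We have compared the three types of sensitivity analysis by counting how many regions of Type I or Type II are needed to cover a simplex in the closure of a region of Type III. With $p$ parameters and a fraction $\eta$ of spare variables, the number of support sets is bounded in terms of $p$ and $\eta$ alone, also under simultaneous perturbation. Without spare variables, subexponentially many optimal bases suffice for fixed $p$ and right hand side perturbation. The same discretization lemma gives, in each fixed dimension of the cycles, a size-independent mod 2 filling inequality for polytopes and a subexponential bound for fillings by faces.

Three questions remain. First, the true number of supports lies between $\eta^{-p}$ and the exponential bound of Theorem 2.5, and we have not determined it. Second, the greedy choice in Lemma 2.3 searches the entire simplex, so our proof does not give a polynomial time method for finding the supports. Third, the solutions assigned to overlapping cells need not agree. It would be useful to know whether a continuous optimal solution map exists with boundedly many affine pieces and equally small supports.
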